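# Hilbertian varying coefficient models with sampled density responses: how many draws does a discrete predictor need?

Claude

*Autonomous unpublished manuscript*

In this paper we study a varying coefficient model whose response is a random density, with the operations of the Bayes Hilbert space, when each of the $n$ densities is seen only through $m$ draws. The target is the coefficient map of a discrete predictor. The rest of the model is a random baseline density with an unknown law. The baseline is conditionally independent of that predictor and satisfies a moment condition and a nondegeneracy condition, but it need not be smooth. For coefficients with oscillation at most $\Delta$, we prove that the largest ambiguity left by $m$ draws is of exact order $\sqrt m\,\rho^m$. Here $\rho$ is an explicit critical value of a Blaschke product, equal to $\tanh^2(\Delta/8)$ for a 0–1 predictor. For additive Hölder coefficient maps and known conditional probabilities of the predictor, we find the minimax risk up to constant factors for all $n$ and $m$, under a condition that holds for $\Delta<5.77$ in the 0–1 case. This determines, up to an additive constant, the number of draws at which the ambiguity stops affecting the rate. For every $\Delta$ that number is of order $\log n$.

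**Keywords and phrases:** Hilbertian response, Varying coefficient model, Bayes Hilbert space, Partial identification, Minimax rate, Blaschke product.

## 1. INTRODUCTION

Structured models make nonparametric regression feasible with several predictors, and they have been extended to responses in a Hilbert space. Jeon and Park (2020) did this for additive models. Lee, Park, Hong and Kim (2022) treated varying coefficient models, chiefly in order to accommodate discrete predictors. Their leading example of a response is a random density in the Bayes Hilbert space (van den Boogaart et al., 2014). As they point out, their theory requires completely observed responses.

In practice a density is usually known only through a sample from it. The standard remedy is to estimate each density first (Han et al., 2020; Jeon and Van Bever, 2022). This needs smooth densities and many draws. For example, making the reconstruction errors of twice differentiable densities smaller than the regression rate $n^{-2/5}$ takes $m\gg n$ draws per density. Likelihood methods avoid this step. However, Maier et al. (2025) take the density to be a nonrandom function of the predictors, and Steyer and Greven (2023), who study principal components, assume a finite-dimensional Gaussian law. Zhou and Müller (2024) use empirical measures in the Wasserstein geometry, which defines a different regression target.

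In this paper we determine what $m$ draws reveal about the coefficient of a discrete predictor when the law of the random baseline is unknown. The difficulty is that each density is normalized by its own random constant. Pooling the draws therefore gives a distorted effect, as is familiar from logistic mixed models (Neuhaus et al., 1991). Moreover, the predictor is the same for all draws from one density, so the baseline cannot be removed by comparisons within a unit.

We assume that the baseline is conditionally independent of the discrete predictor and satisfies (2.1) below, and that the coefficient has oscillation at most $\Delta$. Theorem 1 shows that no finite $m$ identifies the coefficient over this class, and that the worst-case ambiguity is of exact order $\sqrt m\,\rho^m$. Theorem 2 concerns densities on $[0,1]^q$ and additive coefficient maps with smoothness $\beta$ in the predictors and $\alpha$ in the argument of the density. If the conditional probabilities of the discrete predictor are known and $\Delta$ satisfies (A4), the minimax squared error is of order
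$$
n^{-2/(2+1/\beta)}+(nm)^{-2/(2+1/\beta+q/\alpha)}+m\rho^{2m}.
$$
The first term is the complete-data rate. The second is a sampling term of the kind found by Cai and Yuan (2011) for discretely observed curves. The third is the price of the unknown baseline. For $\alpha=\beta=2$ and $q=1$, the complete-data rate needs only of the order of $n^{1/5}$ draws, however rough the individual densities are.

The closest ideas that we know of come from panel data. Bonhomme (2012) constructed moment conditions that are free of a latent variable, and Dhaene and Weidner (2023) studied approximate ones. Chernozhukov et al. (2013) and Davezies et al. (2021) obtained bounds on average effects that shrink exponentially with the number of periods, the latter by Chebyshev approximation. Those bounds use predictors that vary within a unit. Our combination of duality and complex analysis is in the spirit of Polyanskiy et al. (2017). Blaschke products are classical in the optimal recovery of analytic functions (Fisher and Micchelli, 1980).

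Section 2 gives the model and the estimator, and Section 3 states the results. All proofs are in Appendices A and B.

## 2. METHODOLOGY

### 2.1 Notation

Let $U$ be either $[0,1]^q$ with $q\ge1$, or a finite set with at least two points, in which case we put $q=0$. Integrals and densities on $U$ refer to the uniform probability measure, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the inner product and norm of $L^2(U)$. The map $y\mapsto\log y-\int\log y$ identifies the Bayes Hilbert space with $\mathbb H=\{g\in L^2(U):\int g=0\}$.

We write coefficients on this logarithmic scale and keep densities on their natural scale. Thus, for a bounded function $g$ and a density $y$,
$$
g\oplus y=e^gy\Big/\int e^gy .
$$
We use this formula also when $y$ has zeros, and for complex $g$ when the denominator is not zero. Adding a constant to $g$ does not change it.

Put $\operatorname{osc}(g)=\sup g-\inf g$. For a fixed $\Delta>0$ let
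$$
\mathcal F=\{f\in\mathbb H:\operatorname{osc}(f)\le\Delta\}.
$$
A coefficient in $\mathcal F$ changes each ratio $y(t)/y(t')$ by a factor of at most $e^\Delta$. Write $\operatorname{Var}_y(\psi)$ for the variance of $\psi(T)$ when $T$ has density $y$. For a fixed $A$, let $\mathcal Q$ be the class of laws of random densities $\varepsilon$ such that
$$
\mathrm E\|\varepsilon\|_\infty\le A,\qquad 
\mathrm E\operatorname{Var}_\varepsilon(\psi)\ge A^{-1}\|\psi\|^2\quad\text{for all bounded }\psi\in\mathbb H. \tag{2.1}
$$
These conditions hold if $A^{-1}\le\varepsilon\le A$. They also hold, for some $A$, if $\varepsilon$ is proportional to the exponential of a Gaussian process with bounded paths.

### 2.2 The model

Let $Z$ be a discrete predictor with values $z_0<\dots<z_L$, where $L\ge1$. Let $X$ collect all other predictors, with $(X_1,\dots,X_d)\in[0,1]^d$. We consider
$$
Y=\big(Zf(X)\big)\oplus\varepsilon,\qquad f(x)=\sum_{j=1}^df_j(x_j),\qquad f_j:[0,1]\to\mathbb H. \tag{2.2}
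$$
In the general model of Lee et al. (2022), every discrete predictor enters in this way. The *baseline* $\varepsilon$ absorbs the error and all terms that do not involve $Z$. Given $(X,Z,\varepsilon)$, let $T_1,\dots,T_m$ be independent draws from $Y$. We observe $n$ independent copies of $(X,Z,T_1,\dots,T_m)$.

We make the following assumptions.

**(A1)** The density of $(X_1,\dots,X_d)$ lies between $A^{-1}$ and $A$ on $[0,1]^d$, and $\pi_l(x)=\mathrm P(Z=z_l\mid X=x)\ge A^{-1}$ for all $l$ and $x$.

**(A2)** Given $X=x$, the baseline is independent of $Z$, and its law $Q_x$ belongs to $\mathcal Q$.

**(A3)** For all $x$, $f(x)\in\mathcal F$. Each $f_j(x_j)(t)$ lies in the Hölder ball of order $\beta>0$ and radius $R$ as a function of $x_j$, for every $t$. If $q\ge1$, it also lies in the Hölder ball of order $\alpha>0$ and radius $R$ as a function of $t$, for every $x_j$.

We write $\beta=\infty$ for the case where $f$ does not depend on $x$. No smoothness is imposed on $\varepsilon$ or on the map $x\mapsto Q_x$.

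Throughout, $c$, $C$ and $m_0$ denote positive constants that depend only on $U,z_0,\dots,z_L,\Delta,A,d,\alpha,\beta$ and $R$.

### 2.3 The estimating function

Given a candidate coefficient $\theta$, we would like to move the densities observed at two neighbouring levels of $Z$ to a common intermediate level and compare their means. This operation is not polynomial in the density, whereas $m$ draws estimate without bias only polynomials of degree $m$. We therefore construct polynomial substitutes whose errors nearly cancel across the levels.

For $D\in\{\Delta,2\Delta\}$ define
$$
B_D(w)=\prod_{l=0}^L\tanh\frac{D(w-z_l)}4,\qquad 
\rho_D=\min_{1\le l\le L}\ \max_{z_{l-1}\le s\le z_l}|B_D(s)|. \tag{2.3}
$$
Then $0<\rho_D<1$. We put $\rho=\rho_\Delta$, and write $B$ for $B_D$ when $D$ is understood. For real $s$ and $v$,
$$
|B(s+\mathrm iv)|^2=\prod_{l=0}^L\frac{\cosh(D(s-z_l)/2)-\cos(Dv/2)}{\cosh(D(s-z_l)/2)+\cos(Dv/2)}. \tag{2.4}
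$$
In the strip $|v|<\pi/D$, the modulus $|B|$ increases with $|v|$. It tends uniformly to one as $|v|\to\pi/D$ or $|s|\to\infty$.

On $(z_{l-1},z_l)$ the function $\log|B|$ has a negative second derivative, and hence a unique maximizer $s_l$. Fix $l_*$ with $|B(s_{l_*})|=\rho_D$, and put $s_*=s_{l_*}$. Choose $s_0<z_0$, $s_{L+1}>z_L$ and $0<v_0<\pi/D$ such that
$$
|B(s_0)|>\rho_D,\qquad |B(s_{L+1})|>\rho_D,\qquad \inf_{s\in\mathbb R}|B(s+\mathrm iv_0)|>\rho_D. \tag{2.5}
$$
For $0\le l\le L$, let $\mathcal C_l$ be the positively oriented boundary of the rectangle $[s_l,s_{l+1}]\times[-v_0,v_0]$. It encloses $z_l$ and no other zero of $B$. Put
$$
p(w)=e^{-w^2}\prod_{1\le l\le L,\ l\ne l_*}(w-s_l),\qquad
N_m=\frac1{2\pi}\int_{-v_0}^{v_0}(pB^{-m})(s_*+\mathrm iv)\,dv .
$$
The number $N_m$ is real by symmetry, and Lemma A.1 shows that it is not zero for $m\ge m_0$. For such $m$ let $\kappa_m=pB^{-m}/N_m$. For $\theta\in\mathcal F$ and a density $y$ define
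$$
F_l(\theta,y)=\frac1{2\pi\mathrm i}\oint_{\mathcal C_l}\kappa_m(w)\,\big[((w-z_l)\theta)\oplus y\big]\,dw. \tag{2.6}
$$
The bracket is analytic in $|\operatorname{Im}w|<\pi/\Delta$, so (2.6) is the residue at $z_l$. It is a real function on $U$. Our estimating function is
$$
\Phi(\theta;f,Q)=\sum_{l=0}^L\mathrm E_Q\,F_l\big(\theta,(z_lf)\oplus\varepsilon\big). \tag{2.7}
$$

To estimate (2.6), let $\bar\theta=\theta-(\sup\theta+\inf\theta)/2$, so that $|\bar\theta|\le\Delta/2$. Put
$$
a_w(t)=1-e^{w\bar\theta(t)}\big/\cosh(w\Delta/2).
$$
Since $a_0=0$, as $w\to0$ we have
$$
(w\theta)\oplus y=\frac{(1-a_w)y}{1-\int a_wy}=(1-a_w)\,y\sum_{j=0}^{m-1}\Big(\int a_wy\Big)^j+O(w^m).
$$
The pole of $\kappa_m$ at $z_l$ has order $m$, so the remainder does not contribute to the residue. Let $e_{j,k}(w)$ be the average of $\prod_{k'\in I}a_w(T_{k'})$ over all $j$-element subsets $I$ of $\{1,\dots,m\}\setminus\{k\}$. Define the real weights
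$$
W_{l,k}(\theta)=\operatorname*{Res}_{w=0}\ \kappa_m(z_l+w)\,\big(1-a_w(T_k)\big)\sum_{j=0}^{m-1}e_{j,k}(w). \tag{2.8}
$$
If $T_1,\dots,T_m$ are independent draws from $y$, then for every bounded $\psi$,
$$
\mathrm E\Big[\frac1m\sum_{k=1}^mW_{l,k}(\theta)\,\psi(T_k)\Big]=\langle F_l(\theta,y),\psi\rangle. \tag{2.9}
$$

### 2.4 A one-pass algorithm

The weights are bounded uniformly in $m$ when $v_0<\pi/(2\Delta)$; see Lemma A.6. With $D=2\Delta$ this inequality is automatic. With $D=\Delta$ it is compatible with (2.5) under the following condition.

**(A4)** $\displaystyle\inf_{s\in\mathbb R}\big|B_\Delta\big(s+\mathrm i\pi/(2\Delta)\big)\big|>\rho$.

For estimation we take $D=\Delta$ if (A4) holds and $D=2\Delta$ otherwise. In both cases we take $v_0<\pi/(2\Delta)$.

**Proposition 1.** *If $L=1$ and $z_1-z_0=1$, then $\rho=\tanh^2(\Delta/8)$, and (A4) holds whenever $\Delta<4\log(2+\sqrt5)=5.77\ldots$. For any $L$, (A4) holds whenever $\Delta\max_l(z_l-z_{l-1})\le\log2$.*

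For a 0–1 predictor, (A4) thus allows density ratios to change by a factor of up to 321.

Divide $[0,1]$ into $J$ equal intervals and $U$ into $K$ equal cubes. Let $\mathcal S$ be the span of the functions $b(x_j)\psi(t)$, $1\le j\le d$. Here $b$ is a piecewise polynomial of degree at most $\lfloor\beta\rfloor$ on the intervals, and $\psi\in\mathbb H$ is a piecewise polynomial of degree at most $\lfloor\alpha\rfloor$ on the cubes. If $\beta=\infty$, then $J=1$ and $b$ is constant. If $q=0$, then $K=1$ and $\psi\in\mathbb H$ is arbitrary.

Let $\langle\cdot,\cdot\rangle_2$ and $\|\cdot\|_2$ refer to $L^2([0,1]^d\times U)$. Let $\Pi$ be the metric projection onto the closed convex set
$$
\Theta=\{\theta\in\mathcal S:\theta(x)\in\mathcal F\text{ for all }x\}.
$$
Let $\tilde\pi_l\ge A^{-1}$ be given working versions of the $\pi_l$, and start from $\theta_1=0$. If $Z_i=z_l$, compute the weights from the draws of the $i$th unit and define $V_i\in\mathcal S$ by
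$$
\langle V_i,g\rangle_2=\frac1{m\,\tilde\pi_l(X_i)}\sum_{k=1}^mW_{l,k}\big(\theta_i(X_i)\big)\,g(X_i)(T_{ik}),\qquad g\in\mathcal S.
$$
For a constant $c_0>0$ put
$$
\theta_{i+1}=\Pi\Big(\theta_i-\frac{V_i}{c_0(i+1)}\Big),\qquad \hat f=\theta_{n+1}. \tag{2.10}
$$
This is projected stochastic approximation (see Nemirovski et al., 2009) applied to (2.7). For $m<m_0$ we simply take $\hat f=0$.

## 3. THEORY

### 3.1 Identification

Call $(f,Q)$ and $(f',Q')$ in $\mathcal F\times\mathcal Q$ *$m$-equivalent* if, at every level $z_l$, they give the same law to $m$ draws from the response. Define
$$
\Gamma_m=\sup\big\{\|f-f'\|:(f,Q)\text{ and }(f',Q')\text{ are $m$-equivalent}\big\}.
$$
This is the largest ambiguity that remains, at a fixed value of $X$, after infinitely many densities have been sampled.

**Theorem 1.** *For every $\Delta>0$, every finite set of at least two levels and every sufficiently large $A$,*
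$$
c\,\sqrt m\,\rho^m\le\Gamma_m\le C\,\sqrt m\,\rho^m\qquad\text{for all }m\ge1 .
$$
*The upper bound holds for every $A$.*

Condition (A4) is not needed here. For a 0–1 predictor and $\Delta=1$ we have $1/\rho\approx65$, so the ambiguity decreases very quickly although it never vanishes.

### 3.2 Minimax rates

Put
$$
\nu=\frac1{2+1/\beta+q/\alpha},\qquad r_{n,m}=n^{-1/(2+1/\beta)}+(nm)^{-\nu}.
$$
Let $\mathcal R(n,m)=\inf_{\tilde f}\sup\mathrm E\|\tilde f-f\|_2^2$. The supremum is over all models satisfying (A1)–(A3), and the estimators $\tilde f$ may use the $\pi_l$.

**Theorem 2.** *The following hold for all $n,m\ge1$.*

*(i) Assume (A1)–(A3). Take $J=\lceil r_{n,m}^{-1/\beta}\rceil$, $K=\lceil r_{n,m}^{-1/\alpha}\rceil^q$ and a suitable constant $c_0$. Then*
$$
\mathrm E\|\hat f-f\|_2^2\le C\Big(r_{n,m}^2+m\rho_D^{2m}+\sum_{l=0}^L\mathrm E\big(\tilde\pi_l(X)-\pi_l(X)\big)^2\Big).
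$$

*(ii) If $A$ and $R$ are sufficiently large, then $\mathcal R(n,m)\ge c\,(r_{n,m}^2+m\rho^{2m})$. This remains true if $X$, $Z$ and $\varepsilon$ are required to be mutually independent and $\log\varepsilon\in L^2(U)$ almost surely.*

*In particular, under (A4) and for such $A$ and $R$,*
$$
\mathcal R(n,m)\asymp r_{n,m}^2+m\rho^{2m}.
$$

The rate does not depend on $d$. The constant part of $f$ and the normalized components $f_j-\int_0^1f_j$ are mutually orthogonal, so the bound in (i) applies to each of them.

**Remark 1.** By (i) and sample splitting, the rate is unchanged when the $\pi_l$ are unknown but can be estimated with mean squared error $O(r_{n,m}^2)$. Sample frequencies suffice if $Z$ is independent of $X$. On the need for such information when $x\mapsto Q_x$ is unrestricted, compare Robins and Ritov (1997).

With completely observed responses, a conditional mean restriction on the error is enough. With sampled responses and no smoothness of the error, it is not.

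**Proposition 2.** *Let $q\ge1$, and let $A$ and $R$ be sufficiently large. Replace (A2) by the conditions that $A^{-1}\le\varepsilon\le A$ and $\mathrm E(\log\varepsilon-\int\log\varepsilon\mid X,Z)=0$. Then the minimax risk is at least $c$ for all $n$ and $m$.*

### 3.3 The number of draws

The proof of Theorem 2 shows that the lower bound $c\,r_{n,m}^2$ holds even if the law of the baseline is revealed. The next result says when this benchmark is attained without that knowledge. Put $\nu'=\nu+1/2$ if $q\ge1$, and $\nu'=1/2$ if $q=0$.

**Corollary 1.** *Let $A$ and $R$ be sufficiently large, and let $m=m_n$ with $n\to\infty$.*

*(i) Under (A4), $\mathcal R(n,m)=O(r_{n,m}^2)$ if and only if*
$$
m\ge\frac{\nu\log n+\nu'\log\log n}{\log(1/\rho)}-O(1).
$$
*Without (A4), this condition is necessary, and it is sufficient with $\rho_{2\Delta}$ in place of $\rho$.*

*(ii) Let $q\ge1$. For every $\Delta$, $\mathcal R(n,m)=O(n^{-2/(2+1/\beta)})$ if and only if $n^{q/(\alpha(2+1/\beta))}=O(m)$.*

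As an example, take $U=\{0,1\}$, $\beta=\infty$ and $Z\in\{0,1\}$. Then (2.2) is the logistic model for a two-arm cluster randomized trial with an unknown random intercept distribution, and $\Delta$ bounds the absolute cluster-specific log odds ratio. For $\Delta<5.77$, this parameter can be estimated at the rate $n^{-1/2}$, uniformly over our class, exactly when the cluster size satisfies
$$
m\ge\frac{\log n+\log\log n}{4\log\coth(\Delta/8)}-O(1).
$$

## 4. A CONCLUDING REMARK

The order of the identification error has been found for every $\Delta$, but the order of the minimax risk for all $m$ only under (A4). When (A4) fails, our bounds on the third term involve $\rho_\Delta$ from below and $\rho_{2\Delta}$ from above, and we have not closed this gap. Our estimator also uses the constants of the model class. A data-driven choice of them, and limit distributions for inference, remain to be developed.

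## APPENDIX A. PROOFS OF THE THEOREMS

Write $\gamma=\sqrt m\,\rho_D^m$. For $Q\in\mathcal Q$ put $\Psi(g)=\mathrm E_Q(g\oplus\varepsilon)$.

### A.1 Proof of Theorem 1

We use five lemmas. The first four hold for both values of $D$.

**Lemma A.1.** *For all $m\ge1$ and all $l$, $\oint_{\mathcal C_l}|B|^{-m}|dw|\le C/\gamma$. For $m\ge m_0$ we have $|N_m|\ge c/\gamma$, and hence $\oint_{\mathcal C_l}|\kappa_m||dw|\le C$.*

**Lemma A.2.** *Fix $b<\infty$ and $b'<\pi$. Let $g$ and $g'$ be bounded complex functions whose real parts have oscillation at most $b$ and whose imaginary parts have oscillation at most $b'$. Then, with constants depending also on $b$ and $b'$,*
$$
\|\Psi(g)\|\le C,\qquad \|\Psi(g)-\Psi(g')\|\le C\|g-g'\|.
$$
*If $g$ and $g'$ are real and $g-g'\in\mathbb H$, then $\langle\Psi(g)-\Psi(g'),g-g'\rangle\ge c\|g-g'\|^2$.*

**Lemma A.3.** *For $m\ge m_0$, $\theta\in\mathcal F$ and every density $y$,*
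$$
\Big|\sum_{l=0}^LF_l\big(\theta,(z_l\theta)\oplus y\big)\Big|\le C\gamma\,y\quad\text{on }U.
$$
*In particular, $\|\Phi(\theta;\theta,Q)\|\le C\gamma$ for all $Q\in\mathcal Q$.*

**Lemma A.4.** *For $m\ge m_0$, $\theta,f\in\mathcal F$ and $Q\in\mathcal Q$,*
$$
\|\Phi(\theta;f,Q)\|\le C(\|\theta-f\|+\gamma),\qquad
\langle\Phi(\theta;f,Q),\theta-f\rangle\ge c\|\theta-f\|^2-C\gamma^2 .
$$

**Lemma A.5.** *Let $D=\Delta$, and let $U_0,U_1\subset U$ be fixed disjoint sets of positive measure. Let $0\le f\le\Delta$ satisfy $f=0$ on $U_0$ and $f=\Delta$ on $U_1$. Let $0\le\phi\le1$ vanish outside $U_1$. If $A$ is large enough, then for every $m\ge1$ there are $Q,Q'\in\mathcal Q$ such that $(f,Q)$ and $(f-c\gamma\phi,Q')$ are $m$-equivalent, once the two coefficients are centered.*

To deduce the theorem, take $D=\Delta$. Let $m\ge m_0$, and let $(f,Q)$ and $(f',Q')$ be $m$-equivalent. By (2.9), $\Phi(f';f,Q)=\Phi(f';f',Q')$. Lemmas A.3 and A.4 then give
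$$
c\|f'-f\|^2-C\gamma^2\le C\gamma\|f'-f\|,
$$
so that $\|f'-f\|\le C\gamma$. For $m<m_0$ the same bound follows from $\Gamma_m\le2\Delta$. The lower bound is Lemma A.5 with $U_0=U\setminus U_1$ and $\phi=1_{U_1}$. □

*Proof of Lemma A.1.* By (2.4),
$$
|B(s_l+\mathrm iv)|\ge\rho_D\,e^{cv^2},\qquad |v|\le v_0,\quad 1\le l\le L. \tag{A.1}
$$
On all other sides of the rectangles, (2.4) and (2.5) give $|B|\ge\rho_De^c$. Integration proves the first claim.

Let $b=-(\log|B|)''(s_*)>0$. Since $B'(s_*)=0$,
$$
\big(B(s_*)/B(s_*+\mathrm iv/\sqrt m)\big)^m\to e^{-bv^2/2}.
$$
By (A.1) and dominated convergence, $\sqrt m\,B(s_*)^mN_m\to p(s_*)/\sqrt{2\pi b}$. This limit is not zero, which proves the second claim. □

*Proof of Lemma A.2.* After subtracting a constant, $|\operatorname{Re}g|\le b/2$ and $|\operatorname{Im}g|\le b'/2$. Then $\operatorname{Re}\int e^gy\ge e^{-b/2}\cos(b'/2)$, and so $|g\oplus y|\le Cy$. Since $\|y\|^2\le\|y\|_\infty$, the first bound follows from (2.1).

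The derivative of $g\oplus y$ in a direction $h$ is
$$
(g\oplus y)\Big(h-\int h\,(g\oplus y)\Big),
$$
whose norm is at most $C\|y\|_\infty\|h\|$. For real $g$ and $h$, its inner product with $h$ is $\operatorname{Var}_{g\oplus y}(h)\ge e^{-b}\operatorname{Var}_y(h)$. The oscillation constraints are convex, so we may integrate along the segment from $g'$ to $g$. Taking expectations and using (2.1) gives the other two bounds. □

*Proof of Lemma A.3.* Let $M(w)=\int e^{w\bar\theta}y$. At a point $t$, the sum in the lemma equals
$$
\frac{y(t)}{N_m}\sum_{l=0}^L\operatorname*{Res}_{w=z_l}\frac{p(w)e^{w\bar\theta(t)}}{B(w)^mM(w)}. \tag{A.2}
$$
Since $|\bar\theta|\le D/2$, the function $M$ has positive real part in the strip $|\operatorname{Im}w|<\pi/D$, and so does $1/M$. Also $M(0)=1$. The map $\zeta(w)=\tanh(Dw/4)$ takes this strip conformally onto the unit disc. By the Herglotz representation of analytic functions with positive real part (Duren, 1970, Chapter 1), there is a probability measure $\sigma$ on the unit circle such that
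$$
\frac1{M(w)}=\int\frac{\omega+\zeta(w)}{\omega-\zeta(w)}\,\sigma(d\omega).
$$
In view of (A.2) and Lemma A.1, it suffices to bound the sum of the residues at $z_0,\dots,z_L$ of
$$
H(w)=p(w)\,e^{w\bar\theta(t)}\,B(w)^{-m}\,\frac{\omega+\zeta(w)}{\omega-\zeta(w)}
$$
by a constant, uniformly in $m$, $t$ and $|\omega|=1$.

Apply the residue theorem in the wider strip $|\operatorname{Im}w|\le2\pi/D$. The vertical sides contribute nothing in the limit, because of the factor $e^{-w^2}$ in $p$. On the lines $w=s\pm2\pi\mathrm i/D$ we have $|B|\ge1$ by (2.4). There $\zeta=\coth(Ds/4)$, so the last factor of $H$ has modulus at most $e^{D|s|/2}$. The integrals over these lines are therefore bounded by a constant.

Apart from the $z_l$, the function $H$ has at most one pole in the wider strip, namely the point where $\zeta(w)=\omega$. At that point $|\operatorname{Im}w|=\pi/D$ and $|B|=1$. The residue there has modulus
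$$
\frac8D\,\big|p(w)\,e^{w\bar\theta(t)}\cosh^2(Dw/4)\big|\le C .
$$
This proves the pointwise bound. The last claim follows from $\mathrm E\|\varepsilon\|\le\sqrt A$. □

*Proof of Lemma A.4.* Put $\delta=\theta-f$ and $h_l(w)=\Psi(w\theta-z_l\delta)-\Psi(w\theta)$. By (2.6) and (2.7),
$$
\Phi(\theta;f,Q)=\Phi(\theta;\theta,Q)+\sum_{l=0}^L\frac1{2\pi\mathrm i}\oint_{\mathcal C_l}\kappa_m(w)h_l(w)\,dw .
$$
Since $v_0\Delta<\pi$, Lemma A.2 applies on a fixed neighbourhood of the rectangles. There the $h_l$ are analytic with values in $L^2(U)$, and $\|h_l\|\le C\|\delta\|$. By Cauchy's estimate, $\|h_l'\|\le C\|\delta\|$ on the rectangles.

For $1\le l\le L$, the vertical segment through $s_l$ is shared by two contours. It contributes
$$
\frac1{2\pi}\int_{-v_0}^{v_0}\kappa_m(s_l+\mathrm iv)\,(h_{l-1}-h_l)(s_l+\mathrm iv)\,dv .
$$
By (A.1) and Lemma A.1,
$$
|\kappa_m(s_l+\mathrm iv)|\le C\sqrt m\,e^{-cmv^2}\,|p(s_l+\mathrm iv)|.
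$$
If $l\ne l_*$, then $|p(s_l+\mathrm iv)|\le C|v|$, so the contribution has norm at most $Cm^{-1/2}\|\delta\|$. If $l=l_*$, the kernel $\kappa_m/(2\pi)$ integrates to one. The contribution is then within $Cm^{-1/2}\|\delta\|$ of $(h_{l_*-1}-h_{l_*})(s_*)$. On all remaining sides $|\kappa_m|\le C\sqrt m\,e^{-cm}$.

Together with Lemma A.3, these bounds give
$$
\Phi(\theta;f,Q)=\Psi(s_*\theta-z_{l_*-1}\delta)-\Psi(s_*\theta-z_{l_*}\delta)+e,
\qquad\|e\|\le C\big(m^{-1/2}\|\delta\|+\gamma\big).
$$
The two arguments of $\Psi$ are real and differ by $(z_{l_*}-z_{l_*-1})\delta$. Both claims now follow from Lemma A.2, after increasing $m_0$. □

*Proof of Lemma A.5.* We first introduce a family of baselines. Let $y_0$ and $y_1$ be the uniform densities on $U_0$ and $U_1$. For $\xi\ge0$ and $\tau\in\mathbb R$ put
$$
y_{1,\tau}=(\tau\phi)\oplus y_1,\qquad \varepsilon(\xi,\tau)=\frac{y_0+\xi\,y_{1,\tau}}{1+\xi}.
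$$
Let $P_0$ be the law under which $\chi=\log\xi$ and $\tau$ are independent, with densities $1/(2\pi\cosh(\chi/2))$ and $e^{-2|\tau|}$.

Take bounded real functions $\psi_0,\dots,\psi_L$ on $U^m$. Let $G_l(\xi,\tau)$ be the expectation of $\psi_l$ under $m$ draws from
$$
(z_lf)\oplus\varepsilon(\xi,\tau)=\varepsilon(e^{z_l\Delta}\xi,\tau),
$$
and put $G=\sum_lG_l$. As a function of $\xi$, $G_l$ is rational and finite at infinity. Its only possible pole is $-e^{-z_l\Delta}$, of order at most $m$. Its value $G_l(0)$ at $\xi=0$ does not depend on $\tau$. We claim that, for every $\tau$,
$$
\sup_{\xi\ge0}|G_l(\xi,\tau)-G_l(0)|\le\frac C\gamma\,I(\tau),\qquad 
I(\tau)=\int\frac{|G(e^\chi,\tau)|}{2\pi\cosh(\chi/2)}\,d\chi . \tag{A.3}
$$

The substitution $\xi=-e^{-\Delta w}$ maps the strip $|\operatorname{Im}w|<\pi/\Delta$ conformally onto $\mathbb C\setminus[0,\infty)$, and the poles correspond to $w=z_l$. Hence $GB^m$, as a function of $\zeta=\tanh(\Delta w/4)$, is analytic in the unit disc and continuous on its closure. On the unit circle $|B|=1$. On each of the two half circles $\xi=e^\chi$ is positive and $|d\zeta|=d\chi/(2\cosh(\chi/2))$. Thus $I(\tau)$ is the mean of $|GB^m|$ over the circle. The Poisson formula gives
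$$
|G(-e^{-\Delta w},\tau)|\le C\,|B(w)|^{-m}I(\tau),\qquad w\in\mathcal C_l .
$$
Let $\tilde{\mathcal C}_l$ be the image of $\mathcal C_l$ in the $\xi$-plane. It encloses only the pole of $G_l$, and it has a fixed positive distance from $[0,\infty)$. For $\xi\ge0$, Cauchy's formula yields
$$
G_l(\xi,\tau)-G_l(\infty,\tau)=\frac1{2\pi\mathrm i}\oint_{\tilde{\mathcal C}_l}\frac{G(\xi',\tau)}{\xi-\xi'}\,d\xi' .
$$
By Lemma A.1 the right-hand side is at most $CI(\tau)/\gamma$ in modulus. Applying this at $\xi$ and at $0$ proves (A.3).

Now let $0<\eta\le\Delta$. The operation $\varepsilon\mapsto(-z_l\eta\phi)\oplus\varepsilon$ acts on the parameters by
$$
(\chi,\tau)\mapsto\Big(\chi+\log\int e^{-z_l\eta\phi}y_{1,\tau},\ \tau-z_l\eta\Big).
$$
This bijection has Jacobian one and moves each coordinate by at most $|z_l|\eta$. The log-density of $P_0$ is Lipschitz. Hence the image of $P_0$ is $(1+u_l)P_0$, where $\|u_l\|_\infty\le C\eta$ and $\int u_l\,dP_0=0$. By (A.3),
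$$
\Big|\sum_l\int G_lu_l\,dP_0\Big|=\Big|\sum_l\int\big(G_l-G_l(0)\big)u_l\,dP_0\Big|\le\frac{C\eta}\gamma\int|G|\,dP_0 .
$$
Therefore $G\mapsto\sum_l\int G_lu_l\,dP_0$ is a well-defined bounded linear functional on a subspace of $L^1(P_0)$. By the Hahn–Banach theorem there is a function $u$ with $\|u\|_\infty\le C\eta/\gamma$ such that
$$
\int G_l\,u\,dP_0=\int G_l\,u_l\,dP_0\qquad\text{for all }l\text{ and all }\psi_l. \tag{A.4}
$$
Taking $\psi_l=1$ shows that $\int u\,dP_0=0$. Since $\gamma$ is bounded in $m$, we may choose $\eta=c\gamma\le\Delta$ so that $\|u\|_\infty\le1/2$. Then $(1+u)P_0$ is a probability law. By (A.4), the coefficient $f$ with this law and the coefficient $f-\eta\phi$ with the law $P_0$ give the same distribution to $m$ draws at every level.

Finally, mix each of the two baseline laws, with weight $1/2$, with the point mass at the uniform density on $U\setminus U_1$. The equivalence persists because $\phi=0$ on that set. Call the resulting laws $Q$ and $Q'$.

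The first condition in (2.1) holds for large $A$, since $\|\varepsilon(\xi,\tau)\|_\infty\le Ce^{|\tau|}$. For the second, note that under either law $\varepsilon\ge c$ on $U_0\cup U_1$ with probability at least $c$. Also $\varepsilon\ge1$ on $U\setminus U_1$ with probability at least $1/2$. If $a$ and $a'$ are the averages of $\psi$ over these two sets, then
$$
\mathrm E\operatorname{Var}_\varepsilon(\psi)\ge c\int_{U_0\cup U_1}(\psi-a)^2+c\int_{U\setminus U_1}(\psi-a')^2 .
$$
Both sets contain $U_0$, so the right-hand side is at least $c(a-a')^2$. They cover $U$, so it is also at least $c\int(\psi-a)^2\ge c\|\psi\|^2$ for $\psi\in\mathbb H$. □

### A.2 Proof of Theorem 2

**Lemma A.6.** *If $v_0<\pi/(2\Delta)$, then $|W_{l,k}(\theta)|\le C$ for all $m\ge m_0$, all $\theta\in\mathcal F$ and all values of the draws.*

*Proof.* Let $w=s+\mathrm iv$ with $|v|<\pi/(2\Delta)$. Put $b=\Delta/2-\bar\theta(t)$ and $b'=\Delta/2+\bar\theta(t)$. Then $b,b'\ge0$, $b+b'=\Delta$, and
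$$
a_w(t)=1-\frac2{e^{wb}+e^{-wb'}} .
$$
Concavity of the cosine gives $\cos(vb)\ge b'/\Delta$ and $\cos(vb')\ge b/\Delta$, and at least one of these inequalities is strict. By Jensen's inequality,
$$
\operatorname{Re}\big(e^{wb}+e^{-wb'}\big)>\frac{b'}\Delta e^{sb}+\frac b\Delta e^{-sb'}\ge1 .
$$
This is equivalent to $|a_w(t)|<1$. By compactness, $|a_w(t)|\le1-c$ whenever $z_l+w\in\mathcal C_l$. For such $w$ we get $|e_{j,k}(w)|\le(1-c)^j$. Now write (2.8) as an integral over $\mathcal C_l-z_l$ and apply Lemma A.1. □

*Proof of (i).* We may assume $m\ge m_0$, since otherwise $\gamma\ge c$ and $\|f\|_2\le\Delta$. Write $r=r_{n,m}$ and $e_\pi^2=\sum_l\mathrm E(\tilde\pi_l(X)-\pi_l(X))^2$.

The $L^2$ projections onto piecewise polynomials are uniformly bounded in the supremum norm. Apply them to each $f_j$ in both variables. By (A3), this gives an element of $\mathcal S$ within $Cr$ of $f$ in that norm. Multiplying it by $\Delta/(\Delta+2Cr)$, we obtain $\theta^*\in\Theta$ with $\|\theta^*-f\|_\infty\le C'r$.

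Let $\mathrm E_i$ denote expectation given the first $i-1$ units. By (2.9) and (A2), for $g\in\mathcal S$,
$$
\mathrm E_i\langle V_i,g\rangle_2=\mathrm E_i\big\langle\Phi\big(\theta_i(X_i);f(X_i),Q_{X_i}\big)+e(X_i),\,g(X_i)\big\rangle ,
$$
where
$$
e(x)=\sum_l\Big(\frac{\pi_l(x)}{\tilde\pi_l(x)}-1\Big)\,\mathrm E_{Q_x}F_l\big(\theta_i(x),(z_lf(x))\oplus\varepsilon\big).
$$
Lemmas A.1 and A.2 show that $\|e(x)\|\le C\sum_l|\tilde\pi_l(x)-\pi_l(x)|$. Take $g=(\theta_i-f)+(f-\theta^*)$. Lemma A.4, Young's inequality and (A1) give a constant $c_0>0$ such that
$$
\mathrm E_i\langle V_i,\theta_i-\theta^*\rangle_2\ge c_0\|\theta_i-\theta^*\|_2^2-C(r^2+\gamma^2+e_\pi^2). \tag{A.5}
$$
This is the constant that we use in (2.10).

We next bound the second moment of $V_i$. Let $\{b_a\}$ be an orthonormal basis of the additive piecewise polynomials on $[0,1]^d$. It has at most $CJ$ elements. The piecewise polynomials on $U$ have an orthonormal basis in which each function is supported on one cube and bounded by $C\sqrt K$, with boundedly many functions per cube. Let $n_k$ be the number of draws of the $i$th unit in the $k$th cube. By Lemma A.6,
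$$
\|V_i\|_2^2\le C\Big(\sum_ab_a(X_i)^2\Big)\,K\sum_{k=1}^K(n_k/m)^2 .
$$
Given $X_i$, $Z_i$ and $Y_i$, the expectation of $K\sum_k(n_k/m)^2$ is at most $\|Y_i\|_\infty+K/m$. Also $\|Y_i\|_\infty\le C\|\varepsilon_i\|_\infty$. Thus (A1), (A2) and the choice of $J$ and $K$ give
$$
\mathrm E_i\|V_i\|_2^2\le CJ(1+K/m)\le Cnr^2. \tag{A.6}
$$

Put $E_i=\mathrm E\|\theta_i-\theta^*\|_2^2$. Since $\Pi$ is a contraction that fixes $\theta^*$, (A.5) and (A.6) imply
$$
E_{i+1}\le\frac{i-1}{i+1}E_i+\frac{C(r^2+\gamma^2+e_\pi^2)}{i+1}+\frac{Cnr^2}{(i+1)^2}.
$$
Multiply by $i(i+1)$ and sum over $1\le i\le n$. The terms involving $E_i$ telescope, and we get $E_{n+1}\le C(r^2+\gamma^2+e_\pi^2)$. This proves (i). □

*Proof of (ii).* Let $X$, $Z$ and $\varepsilon$ be independent, with $(X_1,\dots,X_d)$ and $Z$ uniformly distributed. We treat the three terms in turn.

For the term $m\rho^{2m}$ we use Lemma A.5, with coefficients that do not depend on $x$. If $q\ge1$, take $U_0=\{t_1\le1/3\}$, $U_1=\{t_1\ge2/3\}$ and infinitely differentiable $f$ and $\phi\ne0$. If $q=0$, take $U_1$ to be one point, $U_0$ its complement and $\phi=1_{U_1}$. For large $R$ both coefficients satisfy (A3). They are at distance at least $c\sqrt m\,\rho^m$ and give the same law to the data.

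Now replace $\varepsilon$ by $(1-\delta)\varepsilon+\delta$ in both models, where $0<\delta\le1/2$. Then $\log\varepsilon\in L^2(U)$ almost surely, and (2.1) still holds with $A$ doubled. As $\delta\to0$, the total variation distance between the two laws of the data tends to zero. The two-point bound gives a risk of at least $c\,m\rho^{2m}$.

For the other terms we use Assouad's lemma (Tsybakov, 2009, Theorem 2.12) in the following form. Let $g_1,\dots,g_N$ be orthogonal with equal norms, and consider the coefficients $\sum_a\omega_ag_a$ with $\omega\in\{0,1\}^N$. If changing one coordinate of $\omega$ gives a Kullback–Leibler divergence of at most one, then the maximal risk of every estimator is at least $cN\|g_1\|_2^2$. Below, $b$ is a nonzero smooth function supported in $(0,1)$, except that $b=1$ if $\beta=\infty$. The constant $c_1$ is small enough for (A3) to hold and for the divergences to be at most one.

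First let $r=n^{-1/(2+1/\beta)}$ and $J=\lceil r^{-1/\beta}\rceil$. Fix a smooth nonzero $\psi\in\mathbb H$, and take
$$
g_a(x)=c_1r\,b(Jx_1-a)\,\psi,\qquad 0\le a<J .
$$
Let $\varepsilon=(\tau\psi)\oplus1$ with $\tau$ standard normal. Its law belongs to $\mathcal Q$ for large $A$. The whole density $Y$ is a function of $c_1rZ\sum_a\omega_ab(JX_1-a)+\tau$. Hence the divergence is at most $Cc_1^2nr^2/J\le Cc_1^2$, and the risk is at least $cr^2$.

If $q=0$, this term dominates $(nm)^{-2\nu}$. Otherwise let $r=(nm)^{-\nu}$, $J=\lceil r^{-1/\beta}\rceil$ and $K=\lceil r^{-1/\alpha}\rceil^q$, and take $\varepsilon\equiv1$. Fix a smooth nonzero $\psi\in\mathbb H$ supported in $(0,1)^q$, and use the $JK$ functions
$$
g_{a,k}(x)(t)=c_1r\,b(Jx_1-a)\,\psi(K^{1/q}t-k),\qquad k\in\{0,\dots,K^{1/q}-1\}^q .
$$
For uniformly bounded $g$ and $g'$, Taylor's formula for $\log\int e^g$ bounds the divergence between $g\oplus1$ and $g'\oplus1$ by $C\|g-g'\|^2$. The divergence between neighbouring models is thus at most $Cc_1^2nmr^2/(JK)\le Cc_1^2$. Again the risk is at least $cr^2$. □

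### A.3 Proof of Corollary 1

We have $r_{n,m}\ge n^{-\nu}m^{1/2-\nu'}$ for all $m$, and the two sides are of the same order when $m=O(\log n)$. It follows that
$$
\sqrt m\,\rho_D^m=O(r_{n,m})\quad\text{if and only if}\quad m^{\nu'}\rho_D^m=O(n^{-\nu}),
$$
because both conditions hold once $m$ exceeds a large multiple of $\log n$. Taking logarithms and applying Theorem 2 gives (i).

For (ii), the stated condition is equivalent to $(nm)^{-\nu}=O(n^{-1/(2+1/\beta)})$. Under it $m$ grows at least like a power of $n$, so the term $m\rho_D^{2m}$ is negligible. □

## APPENDIX B. PROOFS OF THE PROPOSITIONS

### B.1 Proof of Proposition 1

Let $L=1$, $z_1-z_0=1$ and $a=\Delta/4$. By symmetry $s_1$ is the midpoint of the two levels, so $\rho=\tanh^2(a/2)$. Equivalently,
$$
\rho^2=\frac{1-x_0}{1+x_0},\qquad x_0=\frac{2\cosh a}{1+\cosh^2a}.
$$
Put $u=\Delta(s-s_1)/2$. By (2.4), $|B_\Delta(s+\mathrm i\pi/(2\Delta))|^2=(1-x)/(1+x)$, where
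$$
x=\frac{2\sqrt2\,\cosh u\,\cosh a}{2\cosh^2u+\cosh2a}\le\frac{\cosh a}{\sqrt{\cosh2a}} .
$$
The right-hand side is less than $x_0$ if $(2+\sinh^2a)^2<4(1+2\sinh^2a)$. This holds when $0<\sinh a<2$, which proves the first claim.

For general $L$, (2.4) shows that the infimum in (A4) is attained at some $s\in[z_0,z_L]$, say $s\in[z_{l-1},z_l]$. By hypothesis $\Delta|s-s_l|<\log2$. Hence
$$
\cosh\big(\Delta(s_l-z_k)/2\big)<\sqrt2\,\cosh\big(\Delta(s-z_k)/2\big)\qquad\text{for all }k.
$$
Comparing the factors in (2.4) gives $|B_\Delta(s+\mathrm i\pi/(2\Delta))|>|B_\Delta(s_l)|\ge\rho$. □

### B.2 Proof of Proposition 2

Fix a smooth $f\in\mathcal F$ that does not depend on $x$. Put $b=\Delta\max_l|z_l|$ and
$$
a_l=\big(1-e^{2(z_lf-b)}\big)^{1/2},
$$
so that $0\le a_l\le(1-e^{-4b})^{1/2}<1$. Divide $U$ into $N$ equal cubes. Let $\sigma(t)$ be a random sign that is constant on each cube, with independent symmetric values on different cubes, independently of $(X,Z)$. Given $Z=z_l$, let $Y$ be proportional to $1+a_l\sigma$.

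We have $\mathrm E\log(1+a_l\sigma)=z_lf-b$. Hence $\varepsilon=(-Zf)\oplus Y$ satisfies the conditions of the proposition, with a constant $A$ that does not depend on $N$.

As $N\to\infty$, the normalizing constant $\int(1+a_l\sigma)$ tends to one in probability and stays bounded away from zero. Moreover, $\mathrm E\prod_{k=1}^m(1+a_l\sigma)(t_k)=1$ whenever $t_1,\dots,t_m$ lie in distinct cubes. The law of the $m$ draws therefore converges in total variation to the uniform law on $U^m$, whatever $f$ is. For fixed $n$ and $m$, apply this to two distinct choices of $f$ and let $N\to\infty$. The two-point bound proves the claim. □
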